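# ON THE BIG-Γ SMOOTHING PATHS FOR THE P₀ MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ye showed that if a $P_0$ matrix linear complementarity problem has a nonempty bounded solution set, then, for suitable Γ and small smoothing parameter, the solutions of their Big-Γ smoothing equations form two disjoint continuous paths converging to solutions of the augmented problem. We give a short, self-contained proof. Uniqueness and convergence both follow from one linear identity between two points of a path. Cramer's rule, applied to this identity, takes the place of semialgebraic geometry. We also derive their extension to a block triangular class of problems, and their conditional convergence theorem for the path-following algorithm.

**Key words.** linear complementarity problem, $P_0$ matrix, smoothing path, Cramer's rule.

**AMS subject classifications.** 65H10, 90C33.

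## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $(t,s)$ with

$$s=Mt+q,\qquad t,s\ge 0,\qquad t^Ts=0 .$$

Its solution set is written $S_0(M,q)$. Throughout, $M$ is a $P_0$ matrix: every $v\neq0$ has an index $i$ with $v_i\ne0$ and $v_i(Mv)_i\ge0$.

Kojima, Megiddo and Noma [8] studied interior trajectories for $P_0$ problems. Sznajder and Gowda [12] treated the limit of the regularization trajectory, and Gowda and Tawhid [7] obtained general results on trajectories of $P_0$ equations by degree-theoretic methods. For the smaller class of sufficient matrices, Stoer and Wechs [11] proved convergence of infeasible interior paths. For general $P_0$ matrices, the proofs known to us that a whole trajectory converges rest on the structure of real algebraic or semialgebraic sets.

Chen and Ye [4] embedded LCP$(M,q)$ in a problem with two more variables and smoothed it. Their main result on the resulting paths [4, Theorem 2.7] uses the following hypothesis.

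**Assumption 1.1.** *$S_0(M,q)$ is nonempty and bounded.*

Their proof minimizes a residual over a compact neighborhood in $R^{2n+4}$, locates the singular points of the Jacobian, and excludes them from the neighborhood. It then invokes an earlier uniqueness theorem, the implicit function theorem and the semialgebraic argument of [8, 12].

In this paper we prove the same theorem using only compactness, elementary calculus and determinants. We eliminate the added variables first, so that no singular Jacobian occurs. Existence then follows from the minimization idea of [4, Theorem 2.3], applied on a fixed ball.

The new step is the proof of convergence, Lemma 2.4. Each time a coordinate of the path crosses a given level, Cramer's rule produces a function in a fixed space of dimension at most $2^{n+1}$. These functions are linearly independent, so the coordinate cannot keep oscillating.

This step has several relatives. Dedieu, Malajovich and Shub [6] count hyperplane crossings of a curve attached to the central path of a linear program, using the theorems of Bézout and Sard. Elementary Bézout-type bounds are given in [1, 13]. Our determinants of divided differences are of Bezoutian type [2], and counting points by attaching independent functions to them is a familiar combinatorial device; see [10]. None of these results is needed below.

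Section 2 proves the path theorem, and then its block triangular extension [4, Theorem 2.8]. Section 3, which the path theorems do not use, gives a short proof of [4, Theorems 3.2 and 3.3] on the algorithm.

The norm $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $T=\mathrm{diag}(t)$, $S=\mathrm{diag}(s)$. The minimum of two vectors is taken componentwise.

## 2. The Big-Γ model and its paths.

We recall the model of [4]. Put $r=e-Me-q$ and

$$N=\begin{pmatrix}M&r&0\\0&1&0\\-e^T&-1&-1\end{pmatrix},\qquad p=\begin{pmatrix}q\\0\\\Gamma\end{pmatrix},$$

and write $x=(t,\theta,\alpha)$, $y=(s,\eta,\beta)$, $z=(x,y)$. For $\varepsilon>0$ define

$$\phi(a,b,\varepsilon)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\varepsilon^2}\Big),$$

$$\chi(a,b,\varepsilon)=\begin{cases}a,& a-b\le-4\varepsilon,\\ b-2\varepsilon-\dfrac{(a-b)^2}{8\varepsilon},&-4\varepsilon<a-b<0,\\ b-2\varepsilon,&a-b\ge0.\end{cases}$$

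Let $\Psi_i=\phi(x_i,y_i,\varepsilon)$ for $i\le n+1$, and $\Psi_{n+2}=\chi(\alpha,\beta,\varepsilon)$. The smoothing equations are

$$H(z,\varepsilon):=\begin{pmatrix}Nx+p-y\\ \Psi(x,y,\varepsilon)\end{pmatrix}=0. \tag{2.1}$$

The function $\phi$ has positive partial derivatives in $a$ and $b$, differs from $\min(a,b)$ by at most $\varepsilon$, and vanishes exactly when $a,b>0$ and $ab=\varepsilon^2$. Since $\eta=\theta$ at a solution, (2.1) is therefore equivalent to $\theta=\eta=\varepsilon$ together with

$$s=Mt+q+\varepsilon r,\qquad t,s>0,\qquad Ts=\varepsilon^2e \tag{2.2}$$

and

$$\alpha+\beta=\Gamma-e^Tt-\varepsilon,\qquad \chi(\alpha,\beta,\varepsilon)=0. \tag{2.3}$$

We study (2.2) first; the particular form of $r$ plays no role in the next four lemmas. The $P_0$ property enters only through the following classical fact (see [5, 9]).

**LEMMA 2.1.** *If $D_1,D_2$ are diagonal matrices with positive diagonals, then $D_1+D_2M$ is nonsingular.*

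*Proof.* If $(D_1+D_2M)v=0$, then $v_i(Mv)_i<0$ whenever $v_i\ne0$. Hence $v=0$. □

**LEMMA 2.2.** *Let Assumption 1.1 hold, and let $q(\varepsilon)\to q$ as $\varepsilon\downarrow0$. Then for all small $\varepsilon>0$ the system*

$$s=Mt+q(\varepsilon),\qquad t,s>0,\qquad Ts=\varepsilon^2e$$

*has a solution in a bounded set that does not depend on $\varepsilon$.*

*Proof.* The system says that $F_\varepsilon(t)=0$, where

$$F_\varepsilon(t)_i=\phi\big(t_i,(Mt+q(\varepsilon))_i,\varepsilon\big).$$

The zeros of $F_0(t)=\min(t,Mt+q)$ are the $t$-parts of $S_0(M,q)$. Let $t^*$ be one of them, and let $B$ be a closed ball containing all of them in its interior.

We have $\|F_\varepsilon(t)-F_0(t)\|\le\varepsilon+\|q(\varepsilon)-q\|$ for all $t$. So the inequality

$$\|F_\varepsilon(t^*)\|_2<\min_{t\in\partial B}\|F_\varepsilon(t)\|_2,$$

which holds for $\varepsilon=0$, persists for small $\varepsilon>0$. Thus $\|F_\varepsilon\|_2^2$ attains its minimum over $B$ at an interior point $t$, where $F_\varepsilon'(t)^TF_\varepsilon(t)=0$. The Jacobian $F'_\varepsilon(t)$ has the form in Lemma 2.1, and so $F_\varepsilon(t)=0$. □

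The next lemma contains the identity on which the rest of the proof is based.

**LEMMA 2.3.** *If $(t,s)$ solves (2.2) with parameter $\varepsilon$, and $(\hat t,\hat s)$ solves it with parameter $\delta$, then*

$$(\hat S+TM)(t-\hat t)=(\varepsilon-\delta)\big((\varepsilon+\delta)e-Tr\big). \tag{2.4}$$

*In particular, (2.2) has at most one solution for each $\varepsilon>0$.*

*Proof.* Substitute $s-\hat s=M(t-\hat t)+(\varepsilon-\delta)r$ into

$$T(s-\hat s)+\hat S(t-\hat t)=(\varepsilon^2-\delta^2)e.$$

This gives (2.4). For $\varepsilon=\delta$, Lemma 2.1 yields $t=\hat t$. □

**LEMMA 2.4.** *Let $(t(\varepsilon),s(\varepsilon))$, $0<\varepsilon\le\varepsilon^0$, be a bounded family of solutions of (2.2). Then it is continuous in $\varepsilon$ and converges to a point of $S_0(M,q)$ as $\varepsilon\downarrow0$.*

*Proof.* As $\varepsilon\to\delta\in(0,\varepsilon^0]$, every accumulation point of the family solves (2.2) with parameter $\delta$. Boundedness and uniqueness therefore give continuity. A limit as $\varepsilon\downarrow0$ necessarily lies in $S_0(M,q)$, so it remains to show that each $t_j(\varepsilon)$ converges.

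Suppose that $t_j$ does not, and choose $\tau$ strictly between its lower and upper limits. Put $m=2^{n+1}+1$, and choose disjoint intervals $[a_k,b_k]$, $k=1,\dots,m$, with $t_j(a_k)<\tau<t_j(b_k)$. Let $\delta_k$ be the first point of $[a_k,b_k]$ at which $t_j=\tau$, and set

$$A_k(\varepsilon)=S(\delta_k)+T(\varepsilon)M .$$

By (2.4) and Cramer's rule,

$$\big(t_j(\varepsilon)-\tau\big)\det A_k(\varepsilon)=(\varepsilon-\delta_k)\,h_k(\varepsilon), \tag{2.5}$$

where $h_k(\varepsilon)$ is the determinant of $A_k(\varepsilon)$ with its $j$th column replaced by $(\varepsilon+\delta_k)e-T(\varepsilon)r$.

In this determinant every entry is affine in $(t(\varepsilon),\varepsilon)$. The variable $t_i(\varepsilon)$ occurs only in row $i$, and $\varepsilon$ itself occurs only in column $j$. Hence each $h_k$ is a linear combination, with constant coefficients, of the $2^{n+1}$ functions

$$\prod_{i\in J}t_i(\varepsilon),\qquad \varepsilon\prod_{i\in J}t_i(\varepsilon),\qquad J\subseteq\{1,\dots,n\}.$$

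So there is a relation $\sum_{k=1}^m\mu_kh_k\equiv0$ with some $\mu_l\ne0$. On $[a_l,\delta_l)$ we have $t_j(\varepsilon)\neq\tau$, and (2.5) turns this relation into

$$\sum_{k=1}^m\mu_k\frac{\det A_k(\varepsilon)}{\varepsilon-\delta_k}=0 .$$

Let $\varepsilon\uparrow\delta_l$. The terms with $k\ne l$ stay bounded. The term with $k=l$ is unbounded, because $\det A_l(\delta_l)\ne0$ by Lemma 2.1. This is a contradiction. □

We can now prove [4, Theorem 2.7], with explicit formulas for the paths.

**THEOREM 2.5.** *Let $M$ be a $P_0$ matrix, and let Assumption 1.1 hold. There is $(\bar t,\bar s)\in S_0(M,q)$ such that for every $\Gamma>e^T\bar t$ one can find $\varepsilon^0>0$ with the following properties.*

1. *For each $\varepsilon\in(0,\varepsilon^0]$, (2.1) has exactly two solutions $z_\alpha(\varepsilon)$ and $z_\beta(\varepsilon)$. They are continuous in $\varepsilon$, and the two paths have no common point.*
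2. *As $\varepsilon\downarrow0$, the paths converge to the two distinct solutions*
$$(\bar t,0,\Gamma-e^T\bar t,\ \bar s,0,0)\quad\text{and}\quad(\bar t,0,0,\ \bar s,0,\Gamma-e^T\bar t)$$
*of LCP$(N,p)$.*

*Proof.* Lemma 2.2, with $q(\varepsilon)=q+\varepsilon r$, gives a bounded family of solutions of (2.2) for small $\varepsilon$. By Lemmas 2.3 and 2.4, the solution $(t(\varepsilon),s(\varepsilon))$ is unique, is continuous, and tends to some $(\bar t,\bar s)\in S_0(M,q)$. Given $\Gamma>e^T\bar t$, take $\varepsilon^0$ so small that

$$g:=\Gamma-e^Tt(\varepsilon)-\varepsilon>4\varepsilon\qquad\text{for }0<\varepsilon\le\varepsilon^0 .$$

It remains to solve (2.3). Put $w=\alpha-\beta$. On the middle branch of $\chi$, the equation $\alpha+\beta=g$ gives

$$\chi=\frac{g-4\varepsilon}{2}-\frac{w(w+4\varepsilon)}{8\varepsilon}>0 .$$

The first and third branches give $(\alpha,\beta)=(0,g)$ and $(g-2\varepsilon,2\varepsilon)$, respectively. These points do lie on their branches, since $g>4\varepsilon$. Thus the solutions of (2.1) are exactly

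$$z_\alpha(\varepsilon)=\big(t(\varepsilon),\varepsilon,g-2\varepsilon,\ s(\varepsilon),\varepsilon,2\varepsilon\big),\qquad z_\beta(\varepsilon)=\big(t(\varepsilon),\varepsilon,0,\ s(\varepsilon),\varepsilon,g\big).$$

Both assertions can be read off from these formulas. □

Assumption 1.1 served only to produce a bounded family of solutions of (2.2). Such a family also exists for some problems with unbounded solution sets. Let

$$M=\begin{pmatrix}M_1&M_{12}\\0&M_2\end{pmatrix},\qquad q=\begin{pmatrix}q_1\\q_2\end{pmatrix},\qquad r=\begin{pmatrix}r_1\\r_2\end{pmatrix}.$$

A solution $(u,v)$ of an LCP is *strictly complementary* if $u+v>0$. The following conditions are implied by [4, Assumption 2.1].

**Assumption 2.1.**

(i) *$M_1$ is a $P_0$ matrix, and $M_2\in R^{n_2\times n_2}$ is monotone, that is, $u^TM_2u\ge0$ for all $u$.*

(ii) *$S_0(M_2,q_2)$ is bounded and contains a strictly complementary $(u^*,v^*)$ such that $(r_2)_i=0$ whenever $u_i^*>0$.*

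(iii) *For every strictly complementary $(u,v)\in S_0(M_2,q_2)$, the set $S_0(M_1,M_{12}u+q_1)$ is nonempty and bounded.*

**THEOREM 2.6.** *The conclusions of Theorem 2.5 remain true if Assumption 1.1 is replaced by Assumption 2.1.*

*Proof.* By (i), $M_2$ and $M$ are $P_0$ matrices. By Lemmas 2.2 and 2.4, the second block of (2.2) has solutions $(u,v)=(u(\varepsilon),v(\varepsilon))$ tending to some $(\bar u,\bar v)\in S_0(M_2,q_2)$.

As in [4], we use the standard monotonicity estimate to show that this limit is strictly complementary. Put $w=v^*+\varepsilon r_2$. By (ii), $w^Tu^*=0$, and $w\ge0$ for small $\varepsilon$. Since $v-w=M_2(u-u^*)$, monotonicity gives

$$v^Tu^*+u^Tw\le u^Tv=n_2\varepsilon^2 .$$

Dividing by $\varepsilon^2=u_iv_i$, we obtain

$$\sum_i\Big(\frac{u_i^*}{u_i}+\frac{w_i}{v_i}\Big)\le n_2 .$$

Hence $n_2u\ge u^*$ and $n_2v\ge w$, and in the limit $n_2(\bar u+\bar v)\ge u^*+v^*>0$.

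By (iii), Lemma 2.2 now applies to $M_1$ with the vector $M_{12}u(\varepsilon)+q_1+\varepsilon r_1$, which tends to $M_{12}\bar u+q_1$. The two blocks together form a bounded family of solutions of (2.2). The rest of the proof of Theorem 2.5 is unchanged. □

The following example shows that solvability of LCP$(M,q)$ alone would not be enough.

**EXAMPLE 2.1.** Take

$$M=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\end{pmatrix},\qquad\text{so that}\quad r=\begin{pmatrix}-1\\0\end{pmatrix}.$$

Then $M$ is a $P_0$ matrix, and every $t=(t_1,0)$ with $t_1\ge0$ gives a solution of LCP$(M,q)$. System (2.2) forces $s_2=1$, $t_2=\varepsilon^2$ and $s_1=2\varepsilon^2-\varepsilon$. So (2.1) has no solution for $0<\varepsilon\le\frac12$, whatever the value of Γ.

## 3. The algorithm and its convergence.

The algorithm of [4] is a variant of the method of Burke and Xu [3]. The argument below is a condensed form of the analysis in these two papers. Fix Γ and $c>2$, and let

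$$D(\varepsilon)=\{z:\|H(z,\varepsilon)\|\le c\varepsilon\}.$$

We write $H'$ for the Jacobian with respect to $z$.

**ALGORITHM 3.1** [4]. Fix $\sigma,\rho_1,\rho_2\in(0,1)$.

*Step 0.* Take $\varepsilon^0>0$ and $z^0\in D(\varepsilon^0)$ with $H'(z^0,\varepsilon^0)$ nonsingular.

*Step 1.* Solve $H'(z^k,\varepsilon^k)\Delta z^k=-H(z^k,\varepsilon^k)$.

*Step 2.* Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\rho_1,\rho_1^2,\dots\}$ with

$$\|H(z^k+\lambda\Delta z^k,\varepsilon^k)\|\le(1-\sigma\lambda)\|H(z^k,\varepsilon^k)\|.$$

*Step 3.* Let $\gamma_k$ be the largest $\gamma\in\{\rho_2^2,\rho_2^3,\dots\}$ with $z^{k+1}\in D((1-\gamma)\varepsilon^k)$. Put $\varepsilon^{k+1}=(1-\gamma_k)\varepsilon^k$, unless $x^{k+1}_{n+2}-y_{n+2}^{k+1}=-2(1-\gamma_k)\varepsilon^k$. In that case put $\varepsilon^{k+1}=(1-\rho_2\gamma_k)\varepsilon^k$.

For $\varepsilon>0$, the functions $\phi$ and $\chi$ are continuously differentiable, and their $\varepsilon$-derivatives lie in $[-2,0]$. Both tend to $\min(a,b)$ as $\varepsilon\downarrow0$. Setting $\Psi(x,y,0)=\min(x,y)$, we therefore have

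$$\Psi(x,y,\varepsilon)\le\min(x,y),\qquad\|H(z,\varepsilon)-H(z,\delta)\|\le2|\varepsilon-\delta|\qquad(\varepsilon,\delta\ge0). \tag{3.1}$$

**LEMMA 3.1.** *Let $0<\delta\le\varepsilon$. Then $D(\delta)\subseteq D(\varepsilon)$, and $D(\varepsilon)$ is bounded. Moreover, $H'(z,\varepsilon)$ is singular exactly when $\alpha-\beta=-2\varepsilon$.*

*Proof.* The inclusion follows from (3.1) and $c>2$. On $D(\varepsilon)$, (3.1) gives $x,y\ge-c\varepsilon e$, and the last row of $Nx+p-y$ gives $e^Tx+\beta\le\Gamma+c\varepsilon$. This bounds $x$, and hence $y$.

The matrix $H'$ is singular exactly when $\Psi_x+\Psi_yN$ is. In the order $(\theta,t,\alpha)$, the latter is block triangular. Its diagonal blocks are a positive scalar, a matrix of the form in Lemma 2.1, and the scalar $\chi_a-\chi_b$. The last vanishes exactly when $\alpha-\beta=-2\varepsilon$. □

**THEOREM 3.2.** *Let $M$ be a $P_0$ matrix.*

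1. *Algorithm 3.1 is well defined, $\varepsilon^k$ is positive and strictly decreasing, and $z^k$ lies in $D(\varepsilon^k)$, hence in the bounded set $D(\varepsilon^0)$.*
2. *Suppose that some accumulation point $(\bar z,\bar\varepsilon)$ of the iterates has $\bar\varepsilon=0$ or $\bar x_{n+2}-\bar y_{n+2}\ne-2\bar\varepsilon$. Then $\varepsilon^k\to0$, $H(z^k,\varepsilon^k)\to0$, and every accumulation point of $\{z^k\}$ solves LCP$(N,p)$.*

*Proof.* We first note two bounds on the step sizes. A Newton direction $\Delta z$ at $(z,\varepsilon)$ satisfies $\|\Delta z\|\le\|H'(z,\varepsilon)^{-1}\|\,\|H(z,\varepsilon)\|$ and

$$H(z+\lambda\Delta z,\varepsilon)=(1-\lambda)H(z,\varepsilon)+\lambda\int_0^1\big[H'(z+\xi\lambda\Delta z,\varepsilon)-H'(z,\varepsilon)\big]\Delta z\,d\xi .$$

Consider a point with $\varepsilon>0$ at which $H'$ is nonsingular. By continuity of $H'$, the last term has norm at most $(1-\sigma)\lambda\|H(z,\varepsilon)\|$ for all small $\lambda$, uniformly in a neighborhood of that point. So $\lambda_k$ exists and has a positive lower bound for iterates in that neighborhood.

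Next, if $z^k\in D(\varepsilon^k)$ and $0<\gamma\le\sigma\lambda_k/2$, then (3.1) and $c>2$ give

$$\|H(z^{k+1},(1-\gamma)\varepsilon^k)\|\le\big((1-\sigma\lambda_k)c+2\gamma\big)\varepsilon^k\le(1-\gamma)c\varepsilon^k .$$

So $\gamma_k$ exists, and $\gamma_k\ge\min(\rho_2^2,\rho_2\sigma\lambda_k/2)$.

Step 3 yields

$$(1-\gamma_k)\varepsilon^k\le\varepsilon^{k+1}\le(1-\rho_2\gamma_k)\varepsilon^k .$$

By Lemma 3.1, $z^{k+1}\in D(\varepsilon^{k+1})$ and $H'(z^{k+1},\varepsilon^{k+1})$ is nonsingular. Part 1 follows by induction.

For part 2, suppose that $\bar\varepsilon>0$. Then $H'(\bar z,\bar\varepsilon)$ is nonsingular, so $\lambda_k$ and $\gamma_k$ are bounded away from zero along a subsequence. Thus $\varepsilon^k$ shrinks by a fixed factor infinitely often, which contradicts $\bar\varepsilon>0$. Hence $\varepsilon^k\to0$. The remaining claims follow from $\|H(z^k,\varepsilon^k)\|\le c\varepsilon^k$ and $\|H(z^k,0)\|\le(c+2)\varepsilon^k$, since the zeros of $H(\cdot,0)$ are the solutions of LCP$(N,p)$. □
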